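# The Viscosity Implicit Midpoint Rule with Two Vanishing Weights: Ergodic Limits and a Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the viscosity implicit midpoint rule for two asymptotically nonexpansive mappings $S,T$ in a real Hilbert space, when the weight $\alpha_n$ of the contraction and the weight $\beta_n$ of $T^n$ tend to zero and $\beta_n/\alpha_n\to\tau$. We assume that each mapping has a fixed point, that the Lipschitz constants of their powers are at most $1+o(\alpha_n)$, and that $1/\alpha_n$ is nondecreasing with bounded increments. Nothing is assumed about the iterates. The rule converges strongly if $\tau=0$, and also if $\tau=\infty$ and there is a common fixed point. For $0<\tau<\infty$ it can fail to converge even weakly. Its only possible strong limit $z$ then solves a variational inequality involving Baillon's ergodic retraction. For $S=I$, strong convergence is equivalent to norm convergence of the means of $T^jz$ over windows of length $\alpha_n^{-1}$ starting at $n$. For general $S$, the same condition with length $\alpha_n^{-1/2}$ is sufficient, and no length of larger order is sufficient, even for linear isometries $S$.

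**Keywords:** viscosity; implicit midpoint rule; asymptotically nonexpansive mapping; nonlinear ergodic theorem; Borel summability.

**2020 Mathematics Subject Classification:** 47J26; 47H09; 47H25; 40G10.

## 1 Introduction

In 2000, Moudafi [1] used a contraction with a vanishing weight to select a particular fixed point of a nonexpansive mapping. Xu et al. [2] combined this device with the implicit midpoint rule. Zhao et al. [3] extended the rule to an asymptotically nonexpansive mapping by applying its $n$th power at step $n$.

In 2019, Dhakal and Sintunavarat [4] considered two asymptotically nonexpansive self-mappings $S,T$ of a closed convex set $C$ in a Hilbert space, a contraction $f$, and the rule

$$x_1\in C,\qquad x_{n+1}=\alpha_nf(x_n)+\beta_nT^nm_n+\gamma_nS^nm_n,\qquad m_n:=\frac{x_n+x_{n+1}}2, \tag{1.1}$$

where $\alpha_n+\beta_n+\gamma_n=1$ and $\gamma_n\to1$. Their theorem on strong convergence to a common fixed point assumes that

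$$\|T^nx_n-x_n\|\to0,\qquad \|S^nx_n-x_n\|\to0. \tag{1.2}$$

Hypotheses of this kind on the unknown sequence also occur in later work, such as [5]. Here (1.2) hides a competition: both $f$ and $T^n$ receive vanishing weights, and no condition in [4] compares the two. This suggests the following question.

*What does (1.1) do without (1.2) when the two weights vanish at the same rate, for instance when $\alpha_n=\beta_n=1/(n+2)$?*

For schemes without powers, such a competition is familiar from hierarchical fixed point problems; see Moudafi and Maingé [6] and, for recent scalar examples, Sulaver [7]. The closest result is that of Cianciaruso et al. [8]. They distinguished the cases in which $\tau=\lim\beta_n/\alpha_n$ is zero, finite and positive, or infinite. In the middle case, for regular weights, their scheme converges strongly to the solution of a variational inequality.

The powers in (1.1) bring in ergodic theory. By the theorem of Baillon [9] and its extension by Hirano and Takahashi [10], the Cesàro means of a bounded orbit $\{T^nx\}$ converge weakly to a fixed point $Qx$. Krengel and Lin [11] showed that the convergence need not be strong. Recently, Bauschke and Tung showed the same for firmly nonexpansive mappings [12] and for alternating projections [13].

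In this paper we answer the question under conditions (C1)–(C4) of Section 3, for mappings that each have a fixed point. For $0<\tau<\infty$, the only possible strong limit of (1.1) is the solution $z\in Fix(S)$ of

$$\langle (I-f)z+\tau(I-Q)z,\;p-z\rangle\ge0\qquad\forall p\in Fix(S). \tag{1.3}$$

In contrast with [8], the sequence need not converge, even weakly. For $S=I$ it converges strongly exactly when the means of the single orbit $\{T^jz\}$ over windows of length $\alpha_n^{-1}$ do so. A second mapping can resonate with that orbit, and the length that guarantees convergence then drops to $\alpha_n^{-1/2}$. We prove that this order is optimal. When $\alpha_n$ is of order $1/n$, the two lengths correspond to Cesàro and Borel summability. As a by-product, we answer the open question in [4] affirmatively.

Section 2 contains the lemmas. Section 3 contains the convergence theorem and the counterexamples. Section 4 gives applications to constrained minimization and Fredholm integral equations.

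## 2 Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. We write $P_D$ for the metric projection onto a nonempty closed convex set $D$, and $\rightharpoonup$ for weak convergence.

**Definition 2.1.** A mapping $T:C\to C$ is *asymptotically nonexpansive* with sequence $\{k_n\}\subseteq[1,\infty)$ if $k_n\to1$ and $\|T^nx-T^ny\|\le k_n\|x-y\|$ for all $x,y\in C$ and $n\ge1$. Its *window means* are

$$A_{n,L}x:=\frac1L\sum_{j=n}^{n+L-1}T^jx\qquad(n\ge0,\ L\ge1).$$

In this section $T$ is asymptotically nonexpansive and $Fix(T)\neq\emptyset$.

**Lemma 2.2** ([14]; see also [4, Section 2])**.** *The set $Fix(T)$ is closed and convex. If $y_j\in C$, $y_j\rightharpoonup y$ and $\|y_j-Ty_j\|\to0$, then $Ty=y$.*

**Lemma 2.3** ([15])**.** *If $a_n\ge0$, $\lambda_n\in(0,1)$, $\sum\lambda_n=\infty$ and $a_{n+1}\le(1-\lambda_n)a_n+o(\lambda_n)$, then $a_n\to0$.*

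We need the nonlinear ergodic theorem [9, 10] in its known uniform form, and recall the standard proof.

**Lemma 2.4.** *For $x\in C$ and $p\in Fix(T)$, the sequence $\|T^nx-p\|$ converges. There is a nonexpansive retraction $Q:C\to Fix(T)$ such that, for each $x\in C$, we have $A_{n,L}x\rightharpoonup Qx$ as $L\to\infty$, uniformly in $n$.*

*Proof.* The first assertion follows from $\|T^{n+s}x-p\|\le k_s\|T^nx-p\|$. Given a Banach limit LIM, define $q\in C$ by $\langle q,h\rangle=\mathrm{LIM}\langle T^nx,h\rangle$ for all $h\in H$. Then

$$r(y):=\mathrm{LIM}\|T^nx-y\|^2=r(q)+\|y-q\|^2.$$

Since $r(T^sq)\le k_s^2r(q)$, we get $T^sq\to q$, and hence $Tq=q$. Thus $q$ is the unique minimizer of $p\mapsto\lim\|T^nx-p\|$ on $Fix(T)$, so it does not depend on LIM. Put $Qx=q$.

By Lorentz's theorem [16], if all Banach limits agree on a bounded real sequence, its window means tend to their common value uniformly in the position of the window. This gives the convergence. Weak lower semicontinuity of the norm shows that $Q$ is nonexpansive. □

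Call a sequence $\{p^i\}$ of probability vectors on $\{0,1,2,\dots\}$ *flat* if

$$\operatorname{var}(p^i):=p^i_0+\sum_j|p^i_{j+1}-p^i_j|\to0.$$

The next lemma allows us to shorten a window by a constant factor. Its proof compares inner products along an orbit, a device familiar from nonlinear ergodic theory [17].

**Lemma 2.5.** *Let $\{p^i\}$ and $\{q^i\}$ be flat, with $q^i_j\le Mp^i_j$ for a constant $M$ and all $i,j$. If $\sum_jp^i_jT^jx\to Qx$ strongly, then $\sum_jq^i_jT^jx\to Qx$ strongly.*

*Proof.* Put $y_j=T^jx-Qx$ and let $\varepsilon>0$. Choose $a$ such that the numbers $\|y_j\|^2$, $j\ge a$, differ by at most $\varepsilon$. Since $k_s\to1$, there is $N>a$ such that

$$\|y_l-y_j\|^2\le\|y_a-y_{a+j-l}\|^2+\varepsilon\qquad(N\le l\le j).$$

With $h(r):=\langle y_a,y_{a+|r|}\rangle$ for $r\in\mathbb Z$, it follows that

$$\langle y_l,y_j\rangle\ge h(j-l)-2\varepsilon\qquad(j,l\ge N). \tag{2.1}$$

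By Lemma 2.4, the means of $h$ over intervals of length $L$ tend to zero uniformly as $L\to\infty$. Replacing $h$ by its moving mean of length $L$ changes $\sum_jq^i_jh(j-l)$ by at most $L\operatorname{var}(q^i)\sup|h|$. Hence this sum tends to zero as $i\to\infty$, uniformly in $l$.

By flatness, the mass of $p^i$ and $q^i$ below $N$ tends to zero. Since $Mp^i-q^i\ge0$ and $\varepsilon$ is arbitrary, (2.1) gives

$$\liminf_{i\to\infty}\Big\langle\sum_l(Mp^i_l-q^i_l)y_l,\ \sum_jq^i_jy_j\Big\rangle\ge0.$$

As $\sum_lp^i_ly_l\to0$, this forces $\sum_jq^i_jy_j\to0$. □

## 3 Main Results

Let $S,T:C\to C$ be asymptotically nonexpansive with the same sequence $\{k_n\}$, and suppose that $F:=Fix(S)$ and $Fix(T)$ are nonempty. The set $U:=F\cap Fix(T)$ may be empty. Let $f:C\to C$ be a contraction with constant $\rho\in[0,1)$. We use the following conditions.

- **(C1)** $\alpha_n,\beta_n,\gamma_n\in(0,1)$, $\ \alpha_n+\beta_n+\gamma_n=1$, $\ \gamma_n\to1$ and $\sum\alpha_n=\infty$.
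- **(C2)** $k_n-1=o(\alpha_n)$, and $(1-\alpha_n)k_n<2$ for all $n$.
- **(C3)** $\beta_n/\alpha_n\to\tau\in[0,\infty]$.
- **(C4)** $0\le\alpha_{n+1}^{-1}-\alpha_n^{-1}\le K$ for some $K\ge1$ and all $n$.

The first two are the parameter conditions of [4]. We have made the last inequality in (C2) strict, so that the contraction principle determines $x_{n+1}$ uniquely. Condition (C4) holds for positive multiples of $(n+n_0)^{-a}$, where $n_0\ge0$ and $0<a\le1$. It implies

$$\frac1n=O(\alpha_n),\qquad 0\le\alpha_a-\alpha_n\le KL\alpha_a^2\quad(a\le n\le a+L). \tag{3.1}$$

The symbols $Q$ and $A_{n,L}$ always refer to $T$. For $\tau<\infty$, let $z_\tau$ be the fixed point of the contraction $P_F\circ\frac{f+\tau Q}{1+\tau}$, that is, the unique solution of (1.3). If $U\ne\emptyset$, let $z_\infty$ be the fixed point of $P_U\circ f$. For $\kappa\in\{\frac12,1\}$ consider the condition

$$A_{n,L_n}z_\tau\to Qz_\tau\ \text{ strongly},\qquad\text{where } L_n=\lceil\alpha_n^{-\kappa}\rceil. \tag{$E_\kappa$}$$

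**Theorem 3.1.** *Let $S,T,f$ be as above, assume (C1)–(C4), and define $\{x_n\}$ by (1.1).*

*(i) If $\tau=0$, or if $\tau=\infty$ and $U\neq\emptyset$, then $x_n\to z_\tau$ strongly.*

*Suppose now that $0<\tau<\infty$.*

*(ii) If $\{x_n\}$ converges strongly, then its limit is $z_\tau$.*

*(iii) If $(E_{1/2})$ holds, then $x_n\to z_\tau$ strongly.*

*(iv) If $S=I$, then $\{x_n\}$ converges strongly if and only if $(E_1)$ holds.*

*Proof.* Write $z=z_\tau$, $d_n=\|S^nm_n-m_n\|$ and $t_n=\|T^nm_n-m_n\|$. There are six steps.

**Step (I): Basic estimates.** In all cases $\beta_n\|T^nz-z\|=O(\alpha_n)$. By (C2), there is a constant $B$ such that, for large $n$,

$$\|x_{n+1}-z\|\le\Big(1-\frac{1-\rho}2\alpha_n\Big)\max\{\|x_n-z\|,\|x_{n+1}-z\|\}+B\alpha_n.$$

Hence $\|x_{n+1}-z\|\le\max\{\|x_n-z\|,\,2B/(1-\rho)\}$. So $\{x_n\}$ is bounded, and so are $\{f(x_n)\}$, $\{T^nm_n\}$ and $\{S^nm_n\}$.

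Subtracting $m_n$ from (1.1), we obtain

$$\tfrac12(x_{n+1}-x_n)=\alpha_n(f(x_n)-m_n)+\beta_n(T^nm_n-m_n)+\gamma_n(S^nm_n-m_n), \tag{3.2}$$

and therefore

$$\|x_{n+1}-x_n\|=2d_n+O(\alpha_n+\beta_n). \tag{3.3}$$

For fixed $p\in F$,

$$2\langle S^nm_n-m_n,m_n-p\rangle=\|S^nm_n-p\|^2-\|m_n-p\|^2-d_n^2\le-d_n^2+o(\alpha_n). \tag{3.4}$$

Taking the inner product of (3.2) with $4(m_n-p)$ gives

$$\begin{aligned}\|x_{n+1}-p\|^2-\|x_n-p\|^2\le{}&4\alpha_n\langle f(x_n)-m_n,m_n-p\rangle\\&+4\beta_n\langle T^nm_n-m_n,m_n-p\rangle-2\gamma_nd_n^2+o(\alpha_n).\end{aligned} \tag{3.5}$$

**Step (II): Weak cluster points.** Suppose that $d_{n-1}+d_n\to0$ along a subsequence. Along it, (3.3) gives $\|m_n-m_{n-1}\|\to0$, and

$$\|m_n-Sm_n\|\le d_n+k_1\big(d_{n-1}+(1+k_{n-1})\|m_n-m_{n-1}\|\big)\to0.$$

By Lemma 2.2, the weak cluster points of $m_n$ along this subsequence lie in $F$. If also $t_{n-1}+t_n\to0$ along it, the same estimate for $T$ shows that they lie in $U$.

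**Step (III): Proof of (ii).** Let $x_n\to x$. Then $d_n\to0$ by (3.3), so $x\in F$. For $p\in F$, (3.5) gives

$$\|x_{n+1}-p\|^2-\|x_n-p\|^2\le4\alpha_n\langle f(x)-x+\tau(T^nx-x),\,x-p\rangle+o(\alpha_n).$$

Sum over $n\le N$ and divide by $\sum_{n\le N}\alpha_n$. The left side tends to zero. Since $\{\alpha_n\}$ is nonincreasing with infinite sum, Abel summation and Lemma 2.4 show that the $\alpha_n$-weighted means of $T^nx$ tend weakly to $Qx$. Thus $x$ solves (1.3).

**Step (IV): A descent inequality, and proof of (i).** Put

$$\begin{array}{llll}g=f(z)-z+\tau(Qz-z),&e_n=\tau(T^nz-Qz),&D_n=d_n^2&\text{if }\tau<\infty,\\ g=f(z)-z,&e_n=0,&D_n=d_n^2+\beta_nt_n^2&\text{if }\tau=\infty.\end{array}$$

Let $c=4(1-\rho)$ and $s_n=\|x_n-z\|^2$. We estimate the terms of (3.5) with $p=z$. Since $\|m_n-x_n\|=d_n+o(1)$,

$$\langle f(x_n)-m_n,m_n-z\rangle\le\langle f(z)-z,m_n-z\rangle-(1-\rho)s_n+O(d_n)+o(1).$$

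The resulting error $O(\alpha_nd_n)$ is at most $\frac12d_n^2+o(\alpha_n)$. If $\tau<\infty$, we use

$$\langle T^nm_n-m_n,m_n-z\rangle\le\langle T^nz-z,m_n-z\rangle+(k_n-1)\|m_n-z\|^2.$$

If $\tau=\infty$, we use (3.4) for $T$ instead. As $2\gamma_n\ge\frac32$ eventually, both cases yield

$$s_{n+1}\le(1-c\alpha_n)s_n+4\alpha_n\langle g+e_n,m_n-z\rangle-D_n+o(\alpha_n). \tag{3.6}$$

We claim that, for each $\eta>0$ and all large $n$,

$$4\alpha_n\langle g,m_n-z\rangle\le\eta\alpha_n+\tfrac18(D_{n-1}+D_n). \tag{3.7}$$

Otherwise, along a subsequence, $\langle g,m_n-z\rangle>\eta/4$ and $D_{n-1}+D_n=O(\alpha_n)$. Then $d_{n-1}+d_n\to0$ along it. If $\tau=\infty$, we also have

$$t_{n-1}^2+t_n^2=O(\alpha_{n-1}/\beta_{n-1}+\alpha_n/\beta_n)\to0. \tag{3.8}$$

Step (II) gives a point $p$ with $\langle g,p-z\rangle>0$, lying in $F$ if $\tau<\infty$ and in $U$ if $\tau=\infty$. This contradicts the definition of $z$.

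Set $V_n=s_n+\frac14D_{n-1}$. Since $c\alpha_n\le\frac12$ eventually, (3.6) and (3.7) imply

$$V_{n+1}\le(1-c\alpha_n)V_n+4\alpha_n\langle e_n,m_n-z\rangle-\tfrac12d_n^2+o(\alpha_n). \tag{3.9}$$

In case (i) we have $e_n=0$, and Lemma 2.3 gives $V_n\to0$.

**Step (V): Proof of (iii) and of sufficiency in (iv).** Assume $(E_\kappa)$, where either $\kappa=\frac12$, or $\kappa=1$ and $S=I$. Fix $0<\varepsilon\le1/(4K)$. For an index $a$, put

$$L=\lceil\varepsilon\alpha_a^{-\kappa}\rceil,\qquad b=a+L,\qquad\lambda=\sum_{n=a}^{b-1}\alpha_n,\qquad\Delta=\sum_{n=a}^{b-1}d_n^2.$$

In this step all constants are independent of $a$ and $\varepsilon$, and $a$ is large depending on $\varepsilon$. We have $L\le2\varepsilon\alpha_a^{-\kappa}$. By (3.1), $0\le\alpha_a-\alpha_n\le2K\varepsilon\alpha_a$ for $a\le n<b$, and so

$$\tfrac12L\alpha_a\le\lambda\le L\alpha_a\le2\varepsilon.$$

By $(E_\kappa)$ and Lemma 2.5, $A_{a,L}z\to Qz$ as $a\to\infty$. Consequently,

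$$\Big\|\sum_{n=a}^{b-1}\alpha_ne_n\Big\|\le L\alpha_a\Big(\tau\|A_{a,L}z-Qz\|+2K\varepsilon\sup_n\|e_n\|\Big)=O(\varepsilon\lambda).$$

By (3.3) and the Cauchy–Schwarz inequality, $\|m_n-m_a\|\le2\sqrt{L\Delta}+O(\lambda)$ for $a\le n<b$. Writing $m_n-z=(m_a-z)+(m_n-m_a)$, we find a constant $M$ such that

$$4\sum_{n=a}^{b-1}\alpha_n\langle e_n,m_n-z\rangle-\tfrac12\Delta\le O(\varepsilon\lambda)+M\lambda\sqrt{L\Delta}-\tfrac12\Delta. \tag{3.10}$$

If $S=I$, then $\Delta=0$. If $\kappa=\frac12$, then

$$M\lambda\sqrt{L\Delta}-\tfrac12\Delta\le\tfrac12M^2\lambda^2L\le\tfrac12M^2\lambda L^2\alpha_a\le2M^2\varepsilon^2\lambda.$$

This is where the square root enters. In both cases the left side of (3.10) is at most $O(\varepsilon\lambda)$.

By (3.9), $V_{n+1}\le V_n+O(\alpha_n)$, and hence

$$V_b-O(\varepsilon)\le V_n\le V_a+O(\varepsilon)\qquad(a\le n\le b). \tag{3.11}$$

Summing (3.9) over the block now gives $(1+c\lambda)V_b\le V_a+cM'\varepsilon\lambda$ for a constant $M'$. Equivalently,

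$$V_b-M'\varepsilon\le\frac{V_a-M'\varepsilon}{1+c\lambda}.$$

Apply this to consecutive blocks. Their values of $\lambda$ have infinite sum, so the upper limit of $V_n$ along their endpoints is at most $M'\varepsilon$. By (3.11), $\limsup V_n=O(\varepsilon)$. Since $\varepsilon$ is arbitrary, $x_n\to z$.

**Step (VI): Necessity in (iv).** Let $S=I$ and let $\{x_n\}$ converge strongly. Its limit is $z$ by (ii). Since $F=C$, we have $(1+\tau)z=f(z)+\tau Qz$, that is, $g=0$. Thus (3.2) gives

$$\alpha_j^{-1}(x_{j+1}-x_j)=2e_j+o(1).$$

For $L=\lceil\alpha_n^{-1}\rceil$, Abel summation and (C4) give

$$\Big\|\sum_{j=n}^{n+L-1}\alpha_j^{-1}(x_{j+1}-x_j)\Big\|\le2\alpha_{n+L}^{-1}\sup_{j\ge n}\|x_j-z\|\le2(1+K)L\sup_{j\ge n}\|x_j-z\|.$$

Dividing by $L$, we obtain $(E_1)$. □

For $\tau<\infty$, (1.3) shows that $z_\tau\in Fix(T)$ if and only if $z_0\in Fix(T)$, and then $z_\tau=z_0$. Thus at a finite ratio the strong limit is a common fixed point only if the point selected by $S$ and $f$ alone is already fixed by $T$.

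The relation between windows of length $\sqrt n$ and Borel summability is classical; see, for example, Chow [18]. Here it has the following consequence.

**Corollary 3.2.** *In Theorem 3.1, let $0<\tau<\infty$ and $\alpha_n=O(1/n)$, and put $z=z_\tau$.*

*(i) If $e^{-t}\sum_{j\ge0}\frac{t^j}{j!}T^jz\to Qz$ strongly as $t\to\infty$, then $x_n\to z$ strongly.*

*(ii) If $S=I$, then $\{x_n\}$ converges strongly if and only if the Cesàro means $A_{0,N}z$ converge strongly.*

*Proof.* By (3.1), $\alpha_n$ is of exact order $1/n$. The Poisson weights $e^{-n}n^j/j!$ are unimodal with maximum $O(n^{-1/2})$, so they form a flat sequence. For each $B>0$, Stirling's formula bounds them below by a positive multiple of $n^{-1/2}$ on $[n,n+B\sqrt n]$. Lemma 2.5 therefore gives $(E_{1/2})$, which proves (i).

In the same way, strong convergence of the Cesàro means implies $(E_1)$. Conversely, assume $(E_1)$ and put $a_1=1$, $a_{i+1}=a_i+\lceil\alpha_{a_i}^{-1}\rceil$. Averaging over the blocks $[a_i,a_{i+1})$ gives $A_{0,a_i}z\to Qz$. Since $a_{i+1}=O(a_i)$, Lemma 2.5 gives $A_{0,N}z\to Qz$. Now apply Theorem 3.1(iv). □

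We next show that an ergodic condition is needed even for weak convergence, and that the order $\alpha_n^{-1/2}$ is optimal. Orbits that drift more and more slowly through infinitely many directions go back to Genel and Lindenstrauss [19]; see also [11, 12]. We add a linear isometry whose powers keep pace with such an orbit, and a coordinate that turns failure of norm convergence into failure of weak convergence.

**Theorem 3.3.** *Let the weights satisfy (C1), (C3) and (C4) with $0<\tau<\infty$, and let $C=H=\mathbb R\oplus\mathbb R\oplus L^2(\mathbb R)$. There are a nonexpansive mapping $T$ with $T0=0$, a surjective linear isometry $S$, a constant mapping $f$ and a point $x_1$ such that the sequence (1.1) does not converge weakly. Either one of the following can be required in addition.*

*(a) $S=I$.*

*(b) $A_{n,L_n}z_\tau\to Qz_\tau$ strongly for every sequence of positive integers $L_n$ with $L_n\sqrt{\alpha_n}\to\infty$, and (1.1) converges strongly when $S$ is replaced by $I$.*

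*Proof.* Put $\kappa=1$ in case (a) and $\kappa=\frac12$ in case (b).

**Step (I): A curve and an isometry.** Fix an even function $\psi\ge0$ of class $C^2$, supported in $[-\frac12,\frac12]$ and nonincreasing on $[0,\infty)$, with $\|\psi\|_{L^2}=1$. Define

$$\theta_1=0,\qquad\theta_{n+1}=\theta_n+\alpha_n^\kappa,\qquad\xi_n=\psi(\cdot-\theta_n).$$

Then $\theta_n\to\infty$ and $\xi_n\rightharpoonup0$. The function $\psi$ is a positive mixture of indicators of centered intervals. So the inner product of two of its translates is nonnegative, and is nonincreasing in the distance between their centers. Since the increments of $\theta_n$ are nonincreasing,

$$\|\xi_{n+1}-\xi_{j+1}\|\le\|\xi_n-\xi_j\|\le\sqrt2. \tag{3.12}$$

We construct a surjective linear isometry $W$ of $L^2(\mathbb R)$ that maps each subspace $L^2(R,\infty)$ into itself and satisfies

$$\big\|W^n\xi_n-\tfrac12(\xi_n+\xi_{n+1})\big\|=O(\alpha_n). \tag{3.13}$$

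In case (a), take $W=I$.

In case (b), define a continuous function $v:\mathbb R\to(0,\infty)$ by $v(\theta_n)=\sqrt{\alpha_n}/(2n)$, with $\log v$ affine on each $[\theta_n,\theta_{n+1}]$ and constant on $(-\infty,0]$. Since $v$ is bounded, $\sigma(r)=\int_0^r ds/v(s)$ is a $C^1$ diffeomorphism of $\mathbb R$. The flow of $\dot r=v(r)$ is $\Phi_t(r)=\sigma^{-1}(\sigma(r)+t)$, and $\Phi_t'(r)=v(\Phi_t(r))/v(r)$. Put

$$Wh=(h\circ\Phi_{-1})\sqrt{\Phi_{-1}'}.$$

This is a surjective linear isometry that moves supports to the right, and $W^nh=(h\circ\Phi_{-n})\sqrt{\Phi_{-n}'}$.

By (C4) and (3.1),

$$|\log v(\theta_{j+1})-\log v(\theta_j)|\le\tfrac12K\alpha_j+\tfrac1j=O(\alpha_j).$$

So $\log v$ has slope $O(\sqrt{\alpha_j})$ on $[\theta_j,\theta_{j+1}]$. If this interval meets $J_n=[\theta_n-3,\theta_n+3]$, then $j\ge n-1-3\alpha_n^{-1/2}$, and (C4) gives $\alpha_j\le2\alpha_n$ for large $n$. Hence $\log v$ has Lipschitz constant $O(\sqrt{\alpha_n})$ on $J_n$, and $nv=\frac12\sqrt{\alpha_n}+O(\alpha_n)$ there. Uniformly for $|r-\theta_n|\le2$, it follows that

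$$\Phi_{-n}(r)=r-\tfrac12\sqrt{\alpha_n}+O(\alpha_n),\qquad\Phi_{-n}'(r)=1+O(\alpha_n).$$

By Taylor's formula, both $W^n\xi_n$ and $\frac12(\xi_n+\xi_{n+1})$ equal $\psi(r-\theta_n-\frac12\sqrt{\alpha_n})+O(\alpha_n)$ for these $r$. For large $n$ both vanish elsewhere. This proves (3.13).

**Step (II): A linear recursion.** Define $w_1=0$ and

$$w_{n+1}=\beta_n\xi_n+\gamma_nW^n\mu_n,\qquad\mu_n=\tfrac12(w_n+w_{n+1}). \tag{3.14}$$

Each equation has a unique solution, and $\|w_n\|\le1$ by induction. Using $w_n=2\mu_n-w_{n+1}$, then (3.13) and $1-\gamma_n=O(\alpha_n)$, we find a constant $M>0$ such that

$$\begin{aligned}\langle w_{n+1},\xi_{n+1}\rangle-\langle w_n,\xi_n\rangle&=\beta_n\langle\xi_n,\xi_n+\xi_{n+1}\rangle+\big\langle W^n\mu_n,\ \gamma_n(\xi_n+\xi_{n+1})-2W^n\xi_n\big\rangle\\&\ge\beta_n-M\alpha_n\|\mu_n\|.\end{aligned} \tag{3.15}$$

Let $\chi_R$ be the indicator of $(-\infty,R]$. Since $W$ leaves $L^2(R,\infty)$ invariant, $\|\chi_RW^nh\|\le\|\chi_Rh\|$ for all $h$. For large $n$ we have $\chi_R\xi_n=0$, and then (3.14) gives

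$$\|\chi_Rw_{n+1}\|\le\frac{\gamma_n}{2-\gamma_n}\|\chi_Rw_n\|\le(1-\alpha_n)\|\chi_Rw_n\|.$$

Therefore $\|\chi_R\mu_n\|\to0$ for every $R$.

**Step (III): An oscillating functional.** We choose numbers $0=R_1<R_2<\cdots$ and successive finite intervals $I_1,I_2,\dots$ of indices such that

$$\sum_{n\in I_i}\alpha_n\ge i,\qquad\|\mu_n-\mathbf 1_{(R_i,R_{i+1}]}\mu_n\|\le\frac1i\quad(n\in I_i).$$

Given $R_i$, first take $I_i$ so far out that $\|\chi_{R_i}\mu_n\|\le1/(2i)$ on it, and then take $R_{i+1}$ large enough.

Let $G$ be the union of the intervals $(R_i,R_{i+1}]$ with $i$ even, and put $\phi(w)=\min\{1,\|\mathbf 1_Gw\|\}$. This function is $1$-Lipschitz. Write $\mathrm{Av}_i$ for the $\alpha_n$-weighted mean over $I_i$. Summing (3.15) over $I_i$ gives $\liminf_i\mathrm{Av}_i\|\mu_n\|\ge\tau/M$. Hence

$$\liminf_{i\text{ even}}\mathrm{Av}_i\,\phi(\mu_n)\ge\frac\tau M,\qquad\lim_{i\text{ odd}}\mathrm{Av}_i\,\phi(\mu_n)=0. \tag{3.16}$$

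**Step (IV): The mappings.** Prescribe

$$\begin{aligned}T(0,0,0)&=(0,0,0),\\T(0,y,\xi_n)&=(0,y,\xi_{n+1})&&(0\le y\le1,\ n\ge1),\\T(u,y,w)&=(0,\phi(w),\xi_1)&&(u\ge2,\ y\in\mathbb R,\ w\in L^2(\mathbb R)).\end{aligned}$$

This mapping is nonexpansive on the union of the first two sets, by (3.12) and $\|\xi_n\|=1$. It is nonexpansive on the third set because $\phi$ is $1$-Lipschitz. The third set is at distance at least $2$ from the others, while the range has diameter at most $\sqrt3$. So $T$ is nonexpansive on its whole domain. By the Kirszbraun–Valentine theorem [20], it extends to a nonexpansive self-mapping of $H$. Note that

$$T^n(u,y,w)=(0,\phi(w),\xi_n)\qquad(u\ge2,\ n\ge1). \tag{3.17}$$

Let $S(u,y,w)=(u,y,Ww)$, $x_1=(2,0,0)$ and $f\equiv(B,0,0)$, where $B=2\sup_n(1+\beta_n/\alpha_n)$.

**Step (V): Divergence.** Define $u_1=2$, $y_1=0$ and

$$u_{n+1}=\alpha_nB+\gamma_n\frac{u_n+u_{n+1}}2,\qquad y_{n+1}=\beta_n\phi(\mu_n)+\gamma_n\frac{y_n+y_{n+1}}2.$$

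Since $\alpha_nB\ge2(1-\gamma_n)$, induction gives $u_n\ge2$. By (3.17) and uniqueness of the implicit step, the sequence (1.1) is $x_n=(u_n,y_n,w_n)$.

If it converged weakly, $y_n$ would converge to some $y$. We have

$$\tfrac12(y_{n+1}-y_n)=\beta_n\phi(\mu_n)-(\alpha_n+\beta_n)\frac{y_n+y_{n+1}}2.$$

Summing over $I_i$ and dividing by $\sum_{n\in I_i}\alpha_n$ would give $\tau\,\mathrm{Av}_i\,\phi(\mu_n)\to(1+\tau)y$. This contradicts (3.16).

**Step (VI): The means in case (b).** Let $z=(B/(1+\tau),0,0)$. Its first coordinate is at least $2$, so $T^nz=(0,0,\xi_n)$ and $Qz=0$. Thus $z=z_\tau$, both for $S$ and for the identity in its place. For $n\le j,l<n+L$, the vectors $\xi_j$ and $\xi_l$ are orthogonal as soon as $|j-l|\sqrt{\alpha_{n+L}}\ge1$. Therefore

$$\|A_{n,L}z\|^2\le\frac{1+2\alpha_{n+L}^{-1/2}}L\le\frac1L+\frac2{L\sqrt{\alpha_n}}+2\sqrt{\frac KL}.$$

This tends to zero when $L\sqrt{\alpha_n}\to\infty$. In particular $(E_1)$ holds, and Theorem 3.1(iv) gives the last assertion. □

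Theorems 3.1(i) and 3.3 together give a zero–infinity law.

**Corollary 3.4.** *Let the weights satisfy (C1), (C3) and (C4). The rule (1.1) converges strongly for all $H$, $C$, contractions $f$, starting points, and nonexpansive pairs $S,T$ with a common fixed point if and only if $\tau\in\{0,\infty\}$. The same holds for weak convergence.*

**Remark 3.5.** The open question in [4] asks whether (1.2) can be replaced by $\|T^nx_n-S^nx_n\|\to0$. It can: under this hypothesis, (C1), (C2) and $U\neq\emptyset$ imply $x_n\to z_\infty$ strongly. Indeed, in the case $\tau=\infty$ of Theorem 3.1, conditions (C3) and (C4) were used only in (3.8), to obtain $t_{n-1}+t_n\to0$ along a subsequence on which $d_{n-1}+d_n\to0$. This now follows from

$$t_n\le d_n+2k_n\|m_n-x_n\|+\|T^nx_n-S^nx_n\|=O(d_n)+o(1).$$

Theorem 3.3 shows that the window length in $(E_{1/2})$ has the optimal order. It does not show that $(E_{1/2})$ is necessary for each individual $T$, so the following remains.

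**Open Question.** Fix the weights, with $0<\tau<\infty$, and fix $f$ and $F$. For which $T$ does (1.1) converge strongly for every nonexpansive $S$ with $Fix(S)=F$?

## 4 Applications

In this section the weights satisfy (C1), (C3) and (C4) with $0<\tau<\infty$. All mappings are nonexpansive, so (C2) holds with $k_n=1$.

### 4.1 Constrained Convex Minimization Problems

Let $D\subseteq H$ be closed and convex, and let $\varphi:H\to\mathbb R$ be convex with $\ell$-Lipschitz gradient, $\ell>0$. Suppose that the set $F$ of minimizers of $\varphi$ on $D$ is nonempty. Let $\Lambda\ne0$ be a bounded linear operator from $H$ into a Hilbert space, and suppose that $Z=\{x:\Lambda x=b\}$ is nonempty. The sets $F$ and $Z$ may be disjoint, and the range of $\Lambda$ need not be closed.

**Theorem 4.1.** *Let $C=H$, $f\equiv u$, $S=P_D(I-\lambda\nabla\varphi)$ and $Tx=x-\nu\Lambda^*(\Lambda x-b)$, where $0<\lambda<2/\ell$ and $0<\nu\le2/\|\Lambda\|^2$. Then (1.1) converges strongly to the unique solution of*

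$$\min_{x\in F}\ \big\{\|x-u\|^2+\tau\operatorname{dist}(x,Z)^2\big\}.$$

*Proof.* Both mappings are nonexpansive, $Fix(S)=F$ and $Fix(T)=Z$. Since $T$ is affine, von Neumann's mean ergodic theorem gives $Q=P_Z$ and

$$\|A_{n,L}x-P_Zx\|\le\|A_{0,L}x-P_Zx\|\to0\qquad(L\to\infty).$$

So $(E_{1/2})$ holds and Theorem 3.1(iii) applies. With $Q=P_Z$, inequality (1.3) is the optimality condition of the stated problem. □

The penalty is thus the exact distance to $Z$, although the rule never evaluates $P_Z$.

### 4.2 Fredholm Integral Equations

Let $g:[0,1]\to\mathbb R$ and $\Psi:[0,1]^2\times\mathbb R\to\mathbb R$ be continuous, with $\Psi$ $1$-Lipschitz in its last variable. As in [2, 4], the equation

$$x(t)=g(t)+\int_0^1\Psi(t,s,x(s))\,ds \tag{4.1}$$

has the form $x=Tx$ for a nonexpansive mapping $T$ of $C=L^2[0,1]$.

**Theorem 4.2.** *Suppose that (4.1) has a solution. For every contraction $f$ and every nonexpansive $S$ with a fixed point, (1.1) converges strongly to $z_\tau$. If $S=I$, the extrapolated sequence $x_n+\tau^{-1}(x_n-f(x_n))$ converges strongly to a solution of (4.1).*

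*Proof.* The orbit $\{T^nz_\tau\}$ is bounded in $L^2$, and

$$|(Tx)(t)|\le\max|g|+\max|\Psi(\cdot,\cdot,0)|+\|x\|_{L^2}.$$

So its terms with $n\ge1$ are uniformly bounded. Its terms with $n\ge2$ are then equicontinuous, because $\Psi$ is uniformly continuous on compact sets. By the Arzelà–Ascoli theorem the orbit is relatively compact, and so is its convex hull. The weak convergence in Lemma 2.4 is therefore strong, and $(E_{1/2})$ holds. Theorem 3.1(iii) gives the first assertion.

If $S=I$, the extrapolated sequence tends to $z_\tau+\tau^{-1}(z_\tau-f(z_\tau))=Qz_\tau\in Fix(T)$. □
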